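# Polynomial-Time Bayesian Inference for a Class of Network Models

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider Bayesian inference for the duplication attachment (DA) model from one unlabelled network with $n$ vertices. The likelihood is a sum over all possible growth histories. Suppose that the limiting degree distribution has finite variance. We prove that the model is then locally asymptotically normal with non-singular information, and that the exact posterior of all four parameters is asymptotically Gaussian. We also give a polynomial-time algorithm that computes this posterior to arbitrarily small total variation error, for large networks drawn from the model. When the number of edges grows like a power of $n$ greater than one, a second polynomial-time algorithm computes the posterior of the edge retention probability. In that regime the unlabelled network is asymptotically as informative about this parameter as the complete history.

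## 1 Introduction

Protein interaction networks grow largely through gene duplication, followed by the loss of inherited interactions. The DA model of Wiuf et al. (2006) describes this process with four parameters $\theta=(\pi,p,q,r)$. Only the present network is observed, so inference must account for every order in which its vertices could have arrived.

Wiuf et al. (2006) estimate the likelihood by importance sampling. Wang, Jasra & De Iorio (2013) use sequential Monte Carlo (SMC) within Markov chain Monte Carlo; see Bloem-Reddy & Orbanz (2018) for other growth models. Wang et al. seek the exact posterior because approximations from summary statistics, such as that of Ratmann et al. (2007), have an unknown error. They state a polynomial variance bound for SMC, but its proof compares transition kernels with disjoint supports, and we do not rely on it. Their posterior computation for one parameter and 100 vertices took about a week. Point estimates based on a reconstructed history are faster, but Larson & Onnela (2021) find, in a related model, that the resulting confidence intervals have poor coverage.

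This article shows that the exact posterior can be approximated in polynomial time, without evaluating the likelihood. There are two results.

- If $\pi p(2+p)<1$, which covers about three quarters of the parameter cube, the joint posterior can be computed (Theorem 3.1). The degree counts and the counts of small components turn out to carry asymptotically all the information.
- If $2\pi p>1$, the marginal posterior of $p$ can be computed, and its width is of order $n^{-\pi p}$ (Theorem 3.2). This regime contains the example $\theta=(1,0.66,0.33,0)$ of Wang et al. (2013).

Both results are asymptotic and concern data drawn from the model. We know of no earlier efficiency or Bernstein–von Mises theorem for the unlabelled DA model.

The closest statistical result is that of Gao & van der Vaart (2017) on local asymptotic normality for preferential attachment. The closest probabilistic results are those of Dey et al. (2026a,b), for $\pi=1$. They describe the degrees and components, and prove central limit theorems for degree and subgraph counts when $p<1/4$. They also show that the edge count has non-Gaussian fluctuations of order $n^{2p}$ when $p>1/4$. Theorem 3.1 extends beyond the corresponding threshold $\pi p=1/4$. The main step in its proof is to show that such fluctuations can be cancelled, using the degree counts, at a negligible cost in information.

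Several ideas are borrowed. Conditioning a complete-data likelihood expansion goes back to Le Cam & Yang (1988). Estimating likelihood ratios by logistic regression follows Thomas et al. (2022). Generating-function calculations for duplication degrees appear in Hermann & Pfaffelhuber (2016), and Navlakha & Kingsford (2011) identify parents through shared neighbours.

Section 2 defines the model. Section 3 gives the algorithms and theorems, and Section 4 lists what remains open. The proofs are in the appendices.

## 2 Modelling and Likelihood

### 2.1 Model

Let $G_1$ be a single vertex. To obtain $G_{n+1}$, choose a uniform *parent* in $G_n$ and add a vertex by one of two rules.

1. With probability $\pi$, join the new vertex to each neighbour of the parent with probability $p$, and to the parent with probability $q$, all independently.
2. With probability $1-\pi$, join it to the parent with probability $r$, and to nothing else.

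Write $d_v$ for the degree of $v$, and set
$$\alpha=\pi q+(1-\pi)r,\qquad \gamma=\pi(1-q),\qquad \Psi(s)=\pi(ps+p^s).$$
We consider two regimes.

**(A1)** $\theta\in(0,1)^4$ and $\Psi(2)=\pi p(2+p)<1$.

**(A2)** $p<1$, $\alpha>0$ and $\Psi(1)=2\pi p>1$. Here $\pi,q,r$ may be on the boundary of $[0,1]$.

### 2.2 Likelihood and Posterior

The likelihood $L_\theta(G)$ is the probability that $G_n$ is isomorphic to $G$. The posterior is denoted $\Pi(\cdot\mid G_n)$. We write $\mathbb P_\theta$ for the law at a fixed parameter, and $\mathbb E_\Pi$ for expectation when $\theta$ is drawn from the prior. Both include the randomness of our algorithms.

The algorithms have integer tuning parameters $k$ and $l$. Write $R=o_*(1)$ if
$$\lim_{k\to\infty}\limsup_{l\to\infty}\limsup_{n\to\infty}\mathbb P(|R|>\epsilon)=0\quad\text{for every }\epsilon>0.$$
Running times are at most $C_{k,l}n^c$, where $c$ is an absolute constant. If a step is undefined, the output is arbitrary.

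## 3 Computational Methods

### 3.1 Sparse Networks

A function $f$ on connected graphs is extended to all graphs by summing over components. A function $\psi$ of the degree is identified with $\psi(G)=\sum_v\psi(d_v)$. With $\Delta\psi(d)=\psi(d+1)-\psi(d)$, put
$$A\psi(d)=(\pi pd+\alpha)\Delta\psi(d)+\pi\,\mathbb E\psi(\mathrm{Bin}(d,p)+\mathrm{Ber}(q))+(1-\pi)\mathbb E\psi(\mathrm{Ber}(r)),\tag{1}$$
$$\beta(d)=\gamma(1-p)^d+(1-\pi)(1-r).$$
For $z<0$, define $\phi_z$ and $\chi_z$ by
$$A\phi_z=z\phi_z,\quad\phi_z(0)=1,\qquad (z-A)\chi_z=\beta,\quad\chi_z(0)=0.$$
The coefficient of $\psi(d+1)$ in (1) is positive, so these functions are computed by recursion in $d$.

Let $K_j$ be the complete graph on $j$ vertices. Set
$$\lambda_j=j(\alpha+\gamma)-j\gamma(1-p)^{j-1},\qquad \rho_2=\alpha,\qquad \rho_j=(j-1)\pi qp^{j-2}\quad(j\ge3).$$
Let $w_j$ vanish off $\{K_1,\dots,K_j\}$, with $w_j(K_j)=1$ and $w_j(K_i)=\rho_{i+1}w_j(K_{i+1})/(\lambda_i-\lambda_j)$ for $i<j$. Define the vector of statistics
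$$y^\theta=\big(\phi_{-1-1/j},\ w_j+w_j(K_1)\chi_{-\lambda_j}\big)_{1\le j\le k}.$$
Finally, let $X(G)$ list the number of vertices of each degree and the number of components of each isomorphism type with at most $l$ vertices.

**Algorithm 1.** The grid in steps 1 and 2 has mesh $1/n$ in $(0,1)^4$.

1. Let $N_j$ count the components $K_j$ of $G_n$. Minimize $\sum_{j=2}^k\{(1+\lambda_j)N_j-\rho_jN_{j-1}\}^2$ over the grid, obtaining $\tilde\theta$.
2. Minimize $|y^{\theta'}(G_n)|$ over grid points $\theta'$ within $1/k$ of $\tilde\theta$. Round the minimizer to $n^{-1/2}\mathbb Z^4$, obtaining $\theta_0$. Put $\theta_i=\theta_0+\mathbf e_i/\sqrt n$ for $i=1,\dots,4$.
3. For each $i$, simulate $n^{10}$ networks from each of $\theta_0$ and $\theta_i$. Fit a linear function $\ell_i$ of $X$ by logistic regression of the label $i$ against the label $0$. Restrict the coefficients to $[-n^3,n^3]$, and minimize the average loss to within $1/n$.
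4. Let $m_{ij}$ be the median of $\ell_i$ over $n$ fresh networks from $\theta_j$, for $0\le j\le4$. Let $\hat I$ be the symmetric part of $(m_{ij}-m_{i0})_{1\le i,j\le4}$, and put
$$\hat\theta=\theta_0+n^{-1/2}\hat I^{-1}\big(\ell_i(G_n)-m_{i0}\big)_{1\le i\le4}.$$
Return the law $\mathcal N(\hat\theta,\hat I^{-1}/n)$.

Step 3 is a convex problem of polynomial size, so the algorithm runs in polynomial time.

**Theorem 3.1.** *Assume (A1). There are a positive definite matrix $I=I(\theta)$ and statistics $S_n=S_{n,\theta}(G_n)\Rightarrow\mathcal N(0,I)$ such that, under $\mathbb P_\theta$, the following hold.*

*(i) If $h_n\to h$, then*
$$\log\frac{L_{\theta+h_n/\sqrt n}(G_n)}{L_\theta(G_n)}=h^\top S_n-\tfrac12h^\top Ih+o_P(1).$$

*(ii) $\sqrt n(\hat\theta-\theta)=I^{-1}S_n+o_*(1)$ and $\hat I=I+o_*(1)$.*

*Moreover, if the prior has a continuous positive density on $(0,1)^4$, then*

*(iii)* $\displaystyle\lim_{k\to\infty}\limsup_{l\to\infty}\limsup_{n\to\infty}\mathbb E_\Pi\Big[\mathbb I_{\mathrm{(A1)}}(\theta)\,\big\|\Pi(\cdot\mid G_n)-\mathcal N(\hat\theta,\hat I^{-1}/n)\big\|_{TV}\Big]=0.$

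#### 3.1.1 Some Remarks

Part (iii) concerns the posterior given the whole network, although the algorithm reads only summaries. Letting $k$ and $l$ increase slowly enough with $n$ gives a polynomial running time with vanishing error. Parts (i) and (ii) show that the estimator is asymptotically efficient. We have not tried to reduce the exponent $c$.

The proof associates with each statistic a solution of the backward equation of the growth process. Its three main steps are as follows.

- Any part of the complete-data score that is orthogonal to all solutions of finite variance is asymptotically independent of $G_n$.
- Every solution of finite variance can be approximated by one that uses only $X(G_n)$.
- No direction in the parameter space is orthogonal to all these solutions.

### 3.2 Dense Networks

Let $X_{vw}$ indicate an edge, let $E_n$ be the number of edges, and put $\eta=1/20$.

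**Algorithm 2.**

1. Put each vertex in a test set $Z$ independently with probability $n^{-\eta}$. Let $x(v)$ count the neighbours of $v$ in $Z$, and $x(v,w)$ the common neighbours of $v,w$ in $Z$.
2. Call $v$ *heavy* if $x(v)\ge n^\eta$. For heavy $v$, let
$$\mathrm{sim}(v)=\max\Big\{\frac{x(v,w)^2}{x(v)x(w)}:w\ne v,\ x(w)\ge x(v)\Big\},$$
with value zero if the set is empty. Let $v^*$ be a maximizer.
3. Call $w$ *close* to a heavy $v$ if $x(v,w)\ge n^{-1/k}x(v)$. Thus $v$ is close to itself. Call $v$ *clean* if it is heavy and no vertex of $Z$ is close to it.
4. Let $\mathcal P$ consist of the ordered pairs $(v,w)$ of clean vertices such that $w$ is not close to $v$, $\mathrm{sim}(v)\ge1/k$ and $\mathrm{sim}(v)>\mathrm{sim}(w)$. Put
$$\hat p=\sum_{(v,w)\in\mathcal P}X_{vw}\Big/\sum_{(v,w)\in\mathcal P}X_{v^*w}.$$
Return the law $\mathcal N(\hat p,\hat p^2(1-\hat p)/E_n)$.

In the unobserved history, let $D_n$ be the number of attempts to copy an edge and $D_n^+$ the number of successes. The complete-data maximum likelihood estimator of $p$ is $D_n^+/D_n$.

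**Theorem 3.2.** *Under (A2), $D_n/n^{2\pi p}$ has a positive finite almost sure limit, and*
$$\sqrt{D_n}\,\big(\hat p-D_n^+/D_n\big)=o_*(1).$$
*Suppose that, under the prior, $p$ has a continuous positive density on $(0,1)$ and is independent of $(\pi,q,r)$, whose law is arbitrary. Then*
$$\lim_{k\to\infty}\limsup_{n\to\infty}\mathbb E_\Pi\Big[\mathbb I_{\mathrm{(A2)}}(\theta)\,\big\|\Pi(p\in\cdot\mid G_n)-\mathcal N(\hat p,\hat p^2(1-\hat p)/E_n)\big\|_{TV}\Big]=0.$$

**Remark 3.1.** Substituting an estimated history into the likelihood could introduce a bias at every vertex. The test set prevents this. The terms $X_{vw}-pX_{v^*w}$ are exactly centred even when $v$ and $w$ are put in the wrong order.

## 4 Summary

For large DA networks, the exact posterior can be computed to small total variation error in polynomial time under (A1). The same holds for its $p$-marginal under (A2).

Three problems remain. We do not treat the window $2\pi p\le1\le\pi p(2+p)$, about a tenth of the parameter cube. We do not obtain the posterior of $(\pi,q,r)$ under (A2). Finally, we give no finite-sample error bounds, and Algorithm 1 would need substantial tuning to be practical.

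## Appendix A: Components and Moments

Let each vertex give birth at rate one. Write $G(t)$ for the resulting graph and $T_n$ for the time at which it reaches $n$ vertices. Then $G(T_n)=G_n$, and the sequence $(G_n)$ is independent of $(T_n)$.

Let $\mathsf H$ be the set of connected graphs that can occur, and write $\bullet=K_1$. A *move* $m$ at $H\in\mathsf H$ specifies the parent, the rule and the coin outcomes. Write $c_m$ for its rate and $\nabla f(m)$ for the change it makes to $f$. Put $Af(H)=\sum_mc_m\nabla f(m)$, which agrees with (1) on degree functions. Let $Q$ be the same sum without the moves that create an isolated vertex. Then
$$Af=Qf+f(\bullet)\beta.$$

Let $\theta\in(0,1)^4$. Components never merge, so they form a Crump–Mode–Jagers process. The life of a component is the chain $(H_a)$ with generator $Q$, started at $\bullet$, and it founds new components at rate $\beta(H_a)$. Its size is dominated by a Yule process of rate $1-(1-\pi)(1-r)<1$. Since $Q|H|=|H|-\beta(H)$, Dynkin's formula gives $\int_0^\infty e^{-a}\mathbb E\beta(H_a)da=1$. The Malthusian parameter is therefore one.

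We use Theorem 6.3 of Nerman (1981). Consider a non-lattice process with Malthusian parameter one. Suppose that, for some $b<1$, its reproduction intensity has finite Laplace transform at $b$, and two non-negative càdlàg characteristics satisfy $\mathbb E\sup_ae^{-ba}\varphi_i(a)<\infty$. Then, on survival, the ratio of their totals converges almost surely to the ratio of the integrals $\int_0^\infty e^{-a}\mathbb E\varphi_i(a)da$.

The Yule bound verifies these conditions. Hence the number of components $H$ in $G_n$, divided by $n$, converges almost surely to
$$\nu(H)=\bar\beta\int_0^\infty e^{-a}\mathbb P(H_a=H)\,da.\tag{2}$$
Here $\bar\beta$ is chosen so that $\sum_H\nu(H)|H|=1$, and $\nu\beta=\bar\beta$. By (2), the intensity $e^t\nu$ solves the renewal equation for the mean population started from $\nu$. Thus
$$\sum_H\nu(H)\,\mathbb E_Hf(G(t))=e^t\nu f\qquad(f\ge0).\tag{3}$$

Put $W_s(G)=\sum_v(1+d_v)^s$. For $s,\epsilon>0$, equation (1) gives
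$$AW_s\le(\Psi(s)+\epsilon)W_s+CW_0.\tag{4}$$
If $\Psi(s)<1$, it follows that $\mathbb EW_s(G_n)\le Cn$ and $\mathbb EW_s(G(T_n+t))\le Cne^t$, locally uniformly in $\theta$. Fatou's lemma gives $\nu W_s<\infty$.

Assume (A1) until the end of Appendix D. Fix $1<\sigma_0<\sigma_1<\sigma_2<\sigma<2$ such that
$$p^{\sigma_0-1}\log(1/p)<1,\qquad\Psi(2\sigma)<1.\tag{5}$$
If $p\ge1/e$, take all four numbers near one. If $p=e^{-L}$ with $L>1$, take them just above $s_*=1+(\log L)/L$. This works because $s_*<2$ and $\Psi(2s_*)\le2/e+e^{-2}<1$.

Let $\mathsf D$ be the Hilbert space of degree functions with norm
$$\|\psi\|^2=|\psi(0)|^2+|\Delta\psi(0)|^2+\sum_d|\Delta^2\psi(d)|^2(1+d)^{3-2\sigma}.$$
Cauchy–Schwarz gives $|\Delta\psi(d)|\le C\|\psi\|(1+d)^{\sigma-1}$. Let $\mathsf F_l$ be the direct sum of $\mathsf D$ and the functions supported on graphs with at most $l$ vertices. For $f\in\mathsf F_l$ and $\theta'$ near $\theta$,
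$$|f|+|Af|\le C\|f\|W_\sigma,\qquad|(A_{\theta'}-A_\theta)f|\le C|\theta'-\theta|\|f\|W_\sigma,\qquad\sum_mc_m|\nabla f(m)|^2\le C\|f\|^2W_{2\sigma}.\tag{6}$$
For the last bound, a birth at $v$ changes $\psi$ by at most
$$C\|\psi\|\Big\{(1+d_v)^\sigma+\sum_{w\sim v}(1+d_w)^{\sigma-1}\Big\}.$$
Square, apply Cauchy–Schwarz, and use $xy^{2\sigma-2}\le x^{2\sigma-1}+y^{2\sigma-1}$ on each edge.

By (3) and (6), $\nu Af=\nu f$ on $\mathsf F_l$. Also, $F(G_n)/n\to\nu F$ in probability whenever $|F|\le CW_{2\sigma}$. Indeed, few vertices lie in large components, and Hölder's inequality with a moment slightly above $2\sigma$ controls their contribution.

Let $\mathcal U$ be the Hilbert space of functions of an age $a>0$ and a move, with
$$\|u\|^2=\int_0^\infty e^{-a}\sum_H\nu(H)\sum_{m\text{ at }H}c_m|u(a,m)|^2\,da.$$
A *solution* is a family $(f_a)$ with $\partial_af_a(H)=Af_a(H)$ for every $H$. Let $\mathcal V$ be the set of gradients $\nabla f_a$ of solutions that lie in $\mathcal U$. Each $f(H)$ is a finite linear combination of values of $\nabla f$, so $\mathcal V$ is closed. Call a solution *regular* if, for some $l$, the map $a\mapsto e^{-a/2}f_a$ and its first two derivatives are in $L^2((0,\infty);\mathsf F_l)$.

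## Appendix B: Density of the Regular Solutions

By (5), $\operatorname{Re}\Psi'\ge c>0$ on $\operatorname{Re}s\ge\sigma_0$. Hence $|\Psi(s)-\Psi(s')|\ge c|s-s'|$ there. The image $\mathcal C_i$ of the line $\operatorname{Re}s=\sigma_i$ is a graph over the imaginary axis, contained in $0<\operatorname{Re}z<1$. The half-plane to the right of the line maps onto the region to the right of $\mathcal C_i$.

Let $\Omega^+$ be the part of $\{\operatorname{Re}z<2\}$ to the right of $\mathcal C_0$, and let $\Omega^-$ be the region to the left of $\mathcal C_2$. Both are connected.

**Lemma B.1.** *There are meromorphic $\mathsf D$-valued functions $\psi_z^\pm$ on $\Omega^\pm$ and $\tilde\phi_z$ on $\Omega^-$ such that*
$$(z-A)\psi_z^\pm=\beta,\qquad(z-A)\tilde\phi_z=0.$$
*They have at most simple poles at $2\pi p$ and $1$, and any residue at $1$ is a constant function of the degree. On the overlap, $\psi_z^+-\psi_z^-$ is a multiple of $\tilde\phi_z$. For $z<0$, $\tilde\phi_z\ne0$.*

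*Put $\psi_z=\psi_z^-$ to the left of $\mathcal C_1$ and $\psi_z=\psi_z^+$ elsewhere. Then*
$$\|(z-1)(z-2\pi p)\psi_z\|\le C(1+|z|)^C\qquad(\operatorname{Re}z<2).$$

*Proof.* Write $\psi(d)=\sum_j(-1)^j\binom djR(j)$ and $\Lambda(s)=\pi ps+\alpha+\pi qp^s$. For $j\ge2$, equation (1) gives
$$A\tbinom dj=\Psi(j)\tbinom dj+\Lambda(j-1)\tbinom d{j-1}.$$
Also $A1=1$ and $Ad=2\pi pd+2\alpha$. Thus $(z-A)\psi=\beta$ is equivalent to
$$(z-\Psi(s))R(s)+\Lambda(s)R(s+1)=\gamma p^s\tag{7}$$
for $s=1,2,\dots$, together with $(z-1)R(0)+2\alpha R(1)=\beta(0)$. Solving for $R(1)$ and $R(0)$ in terms of $R(2)$ produces the two stated poles.

Suppose $R$ is analytic on $\operatorname{Re}s\ge\sigma_2$, with $|R(s)|\le K(1+|s|)^L$. The residue theorem gives the Nörlund–Rice bound (cf. Flajolet & Sedgewick, 1995): for $d\ge L+2$,
$$|\Delta^2\psi(d)|=\Big|\sum_j(-1)^j\tbinom djR(j+2)\Big|\le\int_{\operatorname{Re}s=\sigma_2-2}\frac{|R(s+2)|\,d!\,|ds|}{\prod_{j=0}^d|j-s|}\le CK(1+d)^{\sigma_2-2}.$$
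Smaller $d$ are bounded directly. It therefore suffices to construct analytic solutions of (7) with polynomial bounds in $s$ and $z$.

*A particular solution.* Put $\zeta=z/(\pi p)$ and $\alpha'=\alpha/(\pi p)$. For $0<y\le p$, define a measure on $(0,y)$ by
$$k_y(dx)=-\frac1{\pi p}\Big(\frac xy\Big)^{-\zeta}\Big(\frac{1-x}{1-y}\Big)^{\zeta+\alpha'}\frac{dx}{x(1-x)}.$$
Integrating the derivative of $x^{s-\zeta}(1-x)^{\zeta+\alpha'}$ shows that $R(s)=\int x^sk_y(dx)$ satisfies
$$(z-\pi ps)R(s)+(\pi ps+\alpha)R(s+1)=y^s.$$
Equation (7) is this equation with right side $\gamma p^s+\pi p^s\{R(s)-qR(s+1)\}$. The last term corresponds to multiplying a measure by $\pi(1-qx)$ and pushing it forward under $x\mapsto px$.

For large $s_0$, uniformly in $\operatorname{Re}z<2$,
$$\int x^{s_0}|k_y|(dx)\le Cy^{s_0}/(s_0-\operatorname{Re}\zeta).$$
So the Neumann series converges in the norm $\int x^{s_0}|\cdot|(dx)$. It gives a solution $R_1$ of (7) that is analytic in $(s,z)$ and uniformly bounded on $\operatorname{Re}s\ge s_0$.

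*A homogeneous solution.* For large $\operatorname{Re}s$, the equation with zero right side is solved by
$$R_0(s)=\frac{\Gamma(s-\zeta)}{\Gamma(s+\alpha')}\prod_{j\ge0}\frac{1+\pi qp^{s+j}/(\pi p(s+j)+\alpha)}{1+\pi p^{s+j}/(\pi p(s+j)-z)}.$$
After increasing $s_0$, the product has modulus in $[1/2,2]$ on $\operatorname{Re}s\ge s_0$.

*Continuation.* Extend both solutions to the left by their difference equations. This takes boundedly many steps. Each step divides by $\Psi(s)-z$ and otherwise costs a polynomial factor. For $z\in\Omega^-$ the divisor does not vanish on $\operatorname{Re}s\ge\sigma_2$, and it is uniformly bounded below when $z$ is to the left of $\mathcal C_1$. Then $R_1$ defines $\psi_z^-$ and $R_0$ defines $\tilde\phi_z$.

For $z\in\Omega^+$, the divisor has exactly one zero $s_z$ in $\operatorname{Re}s>\sigma_0$, and $|s_z-\zeta|\le1$. Multiply $R_0$ by $\Gamma(\zeta+\alpha')$, so that its gamma factors become the beta function $\mathrm B(s-\zeta,\zeta+\alpha')$. This is bounded on $\operatorname{Re}s\ge s_0$, by its integral representation. By Stirling's formula, its modulus is at least $c(1+|z|)^{-C}$ when, in addition, $|s-\zeta|$ is bounded.

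Since $|\Lambda(s)|\ge\pi p$ on $\operatorname{Re}s\ge1$, the same form of lower bound holds for $\Lambda(s_z)R_0(s_z+1)$. Set
$$R=R_1-\frac{\Lambda(s_z)R_1(s_z+1)-\gamma p^{s_z}}{\Lambda(s_z)R_0(s_z+1)}\,R_0.$$
The singularity at $s_z$ is now removable, so $R$ is analytic on $\operatorname{Re}s>\sigma_0$. The polynomial bound on $\operatorname{Re}s\ge\sigma_2$ follows from (7) outside a small fixed disc around $s_z$, and from the maximum principle inside it. This defines $\psi_z^+$. ∎

In particular, $\phi_z,\chi_z\in\mathsf D$ for $z<0$. Indeed, the recursion in $d$ shows that $\tilde\phi_z(0)\ne0$ and that $\phi_z,\chi_z$ are combinations of $\tilde\phi_z$ and $\psi_z^-$.

**Proposition B.2.** *The gradients of regular solutions are dense in $\mathcal V$.*

*Proof.* Put $\Upsilon(z)=1+\psi_z(0)$, so that $(z-Q)\psi_z=\Upsilon(z)\beta$. The equation for $\psi_z$ gives
$$|z||\psi_z(d)|\le C_d\big(1+\max_{j\le d+1}|\psi_z(j)|\big).$$
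Iterating this and using the polynomial bound shows that $\Upsilon(z)\to1$ as $|\operatorname{Im}z|\to\infty$, for $\operatorname{Re}z<2$. Looking along $\operatorname{Re}z=0$ and $\operatorname{Re}z=3/2$ shows that neither $1+\psi_z^-(0)$ nor $1+\psi_z^+(0)$ vanishes identically.

Hence there are finitely many points $z_i$ on the line $\operatorname{Re}z=1/2$, with repetitions allowed, such that both $\psi_z$ and $\psi_z/\Upsilon(z)$ are polynomially bounded on this line after multiplication by $\prod_i(z-z_i)$. For large $L$, put
$$\Phi_\epsilon(z)=\{1-\epsilon(z-\tfrac12)\}^{-L}\prod_i\frac{z-z_i}{z-z_i-\epsilon}.$$
Then $\Phi_\epsilon\psi_z$ and $\Phi_\epsilon\psi_z/\Upsilon$ are $O(|z|^{-2})$ in $\mathsf D$ on the line.

Extend functions of $a$ by zero to $a<0$, and take the Fourier transform after multiplying by $e^{-a/2}$. Then $\partial_a$ corresponds to $z$, with $\operatorname{Re}z=1/2$. For $\operatorname{Re}z_0>1/2$, the multiplier $1/(z_0-z)$ is the operator $f_a\mapsto\int_0^\infty e^{-z_0t}f_{a+t}dt$. So $\Phi_\epsilon$ acts on functions on $(0,\infty)$ and preserves $\mathcal V$. On the line, $|\Phi_\epsilon|\le1$ and $\Phi_\epsilon\to1$ almost everywhere. Thus $\Phi_\epsilon$ tends strongly to the identity.

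Take a solution $f^\circ$ with gradient in $\mathcal V$. Put $f=\Phi_\epsilon f^\circ$, $M^\circ_a=f_a^\circ(\bullet)$ and $M_a=f_a(\bullet)$. These scalar functions are in $L^2(e^{-a}da)$, because they are the values of the gradients on isolated births. Let $\chi_a$ have transform $\Phi_\epsilon\widehat{M^\circ}\psi_z/\Upsilon$. By Plancherel's theorem it has two weighted square-integrable derivatives in $\mathsf D$, and
$$\partial_a\chi=Q\chi+M\beta\qquad(a>0).$$
Therefore $g=f-\chi$ satisfies $\partial_ag=Qg$, with $\|\nabla g\|<\infty$.

For any such $g$, the process $g_{a-t}(H_t)$, $0\le t\le a$, is a local martingale. By (2), its expected quadratic variation is integrable against $e^{-a}da$. Integrating the martingale isometry, and using $\nu\beta=\bar\beta$, gives
$$\nu|g_0|^2=\|\nabla g\|^2.$$
Put $g_a^l=e^{aQ}(g_0\mathbb I_{|H|\le l})$, which is supported on graphs with at most $l$ vertices. Applying the identity to $g-g^l$ shows that $\nabla g^l\to\nabla g$. In particular, $e^l_a=(g_a-g_a^l)(\bullet)$ tends to zero in $L^2(e^{-a}da)$.

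The function $F^l=g^l+\chi$ satisfies $(\partial_a-A)F^l=e^l\beta$. Let $\chi^l$ have transform $-\Phi_\epsilon\widehat{e^l}\psi_z$. Then $\Phi_\epsilon F^l+\chi^l$ is a regular solution. By Plancherel's theorem and (6), $\nabla\chi^l\to0$. The gradients of these regular solutions therefore converge to $\Phi_\epsilon^2\nabla f^\circ$. Let $\epsilon\to0$, and take real parts if $f^\circ$ is real. ∎

## Appendix C: Local Asymptotic Normality

Let $n_0=n_0(n)\to\infty$ slowly, and put $\tau=T_{n_0}+\log(n/n_0)$. For fixed $a$, $G(\tau-a)$ has $ne^{-a}(1+o_P(1))$ vertices. Also $T_n-\tau=o_P(1)$. Let $Z_n(u)$ be $n^{-1/2}$ times the compensated sum of $u(\tau-t,m)$ over the moves at times $t\in[T_{n_0},\tau]$.

Call $u$ *tame* if $\sum_mc_m|u(a,m)|^2\le b(a)W_{2\sigma}(H)$, where $b$ is locally bounded and $\int e^{-a}b(a)da<\infty$. For real tame $u$, Appendix A shows that the predictable variation of $Z_n(u)$ tends to $\|u\|^2$. Large ages and large components contribute little to it, and the remaining jumps are $O(n^{-1/2})$. The martingale central limit theorem gives
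$$Z_n(u)\Rightarrow\mathcal N(0,\|u\|^2).$$

**Lemma C.1.** *Let $f$ be a regular solution. If $n_0$ grows slowly enough, then*
$$f_0(G_n)/\sqrt n=Z_n(\nabla f)+o_P(1).$$
*Moreover, $\mathbb E_{\theta'}|f_0(G_n)|^2\le Cn$ whenever $\theta'-\theta=O(n^{-1/2})$.*

*Proof.* Sobolev's inequality gives $\|f_a\|+\|\partial_af_a\|=o(e^{a/2})$. The process $f_{\tau-t}(G(t))$ is a martingale. Its value at $T_{n_0}$ has $L^2$ norm $o(\sqrt{n/n_0})\,O(n_0)$, which is $o(\sqrt n)$ for slow $n_0$. This proves the first assertion with $G(\tau)$ in place of $G_n$.

The same argument for $\partial_af$ bounds $Af_0(G(\tau+t))$ by $C\sqrt n$ in $L^2$, for $|t|\le1$. Dynkin's decomposition and Doob's inequality then show that $f_0(G(t))$ oscillates by $O_P(\sqrt{\delta n})$ on $[\tau-\delta,\tau+\delta]$. So $\tau$ can be replaced by $T_n$.

Under $\theta'$, start at time zero and stop at $t\in J=[\log n-1,\log n+1]$. The decomposition acquires the drift $\int_0^t(A_{\theta'}-A_\theta)f_a(G(t-a))da$. Since $W_\sigma^2\le W_0W_{2\sigma}$, its $L^2$ norm is at most
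$$Cn^{-1/2}\int_0^t\|f_a\|e^{t-a}da=O(\sqrt n).$$
Thus both $f_0(G(t))$ and $A_{\theta'}f_0(G(t))$ have second moments $O(n)$ on $J$. As before, $\mathbb E_{\theta'}\sup_J|f_0(G(t))|^2\le Cn$. The event $\{T_n\in J\}$ is independent of $G_n$ and has probability bounded below, which proves the last assertion. ∎

**Lemma C.2.** *Let $u$ be real and tame, at distance less than $\epsilon$ from $\mathcal V^\perp$. Then $Z_n(u)=Y_n+Y_n'$, where*

- *the conditional law of $Y_n$ given $G_n$ converges weakly, in probability, to $\mathcal N(0,v)$, with $|\sqrt v-\|u\||\le3\epsilon$;*
- *$\limsup_n\mathbb P(|Y_n'|>x)\le C\epsilon^2/x^2$ for every $x>0$.*

*Proof.* For $0<\delta<t$, let $\mathcal V_{\delta,t}$ consist of the elements of $\mathcal U$ that are gradients of solutions on $[\delta,t]$. These closed spaces decrease to $\mathcal V$. Choose $\delta,t$ and $u_1\in\mathcal V_{\delta,t}^\perp$ with $\|u-u_1\|<\epsilon$. Note that $u_1$ vanishes at ages outside $[\delta,t]$.

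Consider paths of duration $t-\delta$, started from one component $H$ and ending in a graph $K$, under the measure $\sum_He^{-t}\nu(H)\mathbb P_H$. Let $\mathcal J(u_1)$ be the compensated sum of $u_1(t-s,m)$ along the path. By (3), $\mathcal J$ is an isometry.

We claim that $\mathcal J(u_1)$ is orthogonal to every square-integrable function $F(K)-F'(H)$, where $F$ is additive over components. Put $f_a(H)=\mathbb E_HF(G(a-\delta))$. This is absolutely convergent at $a=t$. It is then bounded on $[\delta,t]$ for each $H$, because the path stays at $H$ throughout with positive probability. The first-jump equation shows that $f$ is a solution. The centred version of $F(K)-F'(H)$ is $\mathcal J(\nabla f)$, which proves the claim.

Write $\mathcal J(u_1)=\varphi_1+\varphi_2$, where $\varphi_1$ is its conditional mean given $y=(H,K)$. Let $\omega(y)$ be the mass of $y$. Call a finitely supported vector $\mathsf c(y)$ *null* if
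$$\sum_y\mathsf c(y)\{F(K)-F'(H)\}=0\quad\text{for all }F,F'.$$
By linear algebra, the functions of $y$ orthogonal to every $\mathsf c/\omega$ with $\mathsf c$ null are exactly those of the form $F(K)-F'(H)$. So $\varphi_1$ is an $L^2$ limit of functions $\mathsf c/\omega$, with $\mathsf c$ null. The constraints have integer coefficients, so we may take $\mathsf c$ rational.

Approximate $\varphi_2$ by a bounded function $\varphi_2'$, conditionally centred given $y$ and supported on finitely many $y$. Approximate $u_1$ by a bounded $u_2$, supported on $[\delta,t]$ and on finitely many $H$. With $\varphi=\mathsf c/\omega+\varphi_2'$, we can arrange that
$$\|u-u_2\|<\epsilon,\qquad\|\mathcal J(u_2)-\varphi\|<2\epsilon.$$
Let $Y_n$ be $n^{-1/2}$ times the sum of $\varphi$ over the paths issuing from the components of $G(\tau-t)$. These paths are conditionally independent. The conditional variance of $Z_n(u_2)-Y_n$ converges to $\|\mathcal J(u_2)-\varphi\|^2$, and $u-u_2$ is tame. This gives the bound on $Y_n'$.

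Given all the pairs $y$, the contribution of $\varphi_2'$ is asymptotically $\mathcal N(0,\|\varphi_2'\|^2)$. The remaining contribution is
$$Y=n^{-1/2}\sum_yN_y\,\mathsf c(y)/\omega(y),$$
where $N_y$ counts the paths of type $y$. Given $G(\tau-t)$, these counts are multinomial, with means $n\omega(y)(1+o_P(1))$.

Fix $\lambda\in\mathbb R$, and choose $j=\lambda\sqrt n+O(1)$ so that $j\mathsf c$ is integral. The shift $N\mapsto N+j\mathsf c$ changes neither $G(\tau-t)$ nor the unlabelled graph $G(\tau-\delta)$. By Stirling's formula, the ratio of the shifted probability to the original is
$$\exp\{-\lambda Y-\lambda^2v_1/2+o_P(1)\},\qquad v_1=\|\mathsf c/\omega\|^2.$$
This ratio has mean tending to one and a lognormal limit of mean one, so it is uniformly integrable. On the event that there are at most $n$ paths, whose probability tends to one, $Y$ has bounded exponential moments. Changing variables in the sum over $N$ now gives, on that event,
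$$\mathbb E[e^{-\lambda Y}\mid G(\tau-\delta)]\to e^{\lambda^2v_1/2}\quad\text{in probability}.$$
Hence $Y_n$ is asymptotically $\mathcal N(0,\|\varphi\|^2)$ given $G(\tau-\delta)$. With probability tending to one, $T_n>\tau-\delta$, and then $G_n$ is obtained from that graph using fresh randomness. ∎

*Proof of the expansion in Theorem 3.1(i).* Let $U(m)=\partial_\theta\log c_m$, whose coordinates are tame. Let $I_c$ be their Gram matrix. The complete likelihood is a product of Bernoulli factors, and Taylor expansion gives its log ratio as
$$h^\top Z_n(U)-\tfrac12h^\top I_ch+o_P(1).$$
This ratio has mean one and a lognormal limit of mean one. It is therefore uniformly integrable, and the local alternatives are mutually contiguous.

Let $I$ be the Gram matrix of the projection of $U$ on $\mathcal V$. By Proposition B.2, choose vectors $f^j$ of regular solutions whose gradients converge to this projection. Put
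$$S_n=f_0^{j_n}(G_n)/\sqrt n,\tag{8}$$
where $j_n\to\infty$ slowly enough. Lemma C.1 gives $S_n\Rightarrow\mathcal N(0,I)$. It also shows that $S_n-f_0^j(G_n)/\sqrt n\to0$ in probability as $n\to\infty$ and then $j\to\infty$.

Apply Lemma C.2 to linear combinations of the coordinates of $U-\nabla f^j$. It shows that $Z_n(U)-S_n$, given $G_n$, is asymptotically $\mathcal N(0,I_c-I)$. The observed likelihood ratio is the conditional expectation of the complete one, and uniform integrability gives the expansion. ∎

## Appendix D: Completion of the Proof of Theorem 3.1

### D.1 The Information Is Non-Singular

A component $K_j$ leaves its state at rate $\lambda_j$, and it can arise only from $K_{j-1}$, at rate $\rho_j$. Thus $Qw_j=-\lambda_jw_j$, and
$$(1+\lambda_j)\nu(K_j)=\rho_j\nu(K_{j-1}).\tag{9}$$
It follows that each coordinate $y$ of $y^\theta$ satisfies $Ay=zy$ for some $z<0$. So $e^{za}y$ is a regular solution.

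Let a dot denote differentiation in a direction $h$, and put $\mu(f)=\nu(\dot Af)$. Then
$$\langle h^\top U,\nabla(e^{za}y)\rangle=\mu(y)/(1-z).\tag{10}$$

**Lemma D.1.** *If $\mu(y)=0$ for every coordinate $y$ and every $k$, then $h=0$. Consequently $I$ is positive definite.*

*Proof.* By (6), $\mu$ is continuous on $\mathsf D$. The function $\mu(\tilde\phi_z)$ vanishes at the points $-1-1/j$, and hence throughout $\Omega^-$. Therefore $\mu(\psi_z^+)$ and $\mu(\psi_z^-)$ join to form a meromorphic function $\xi$ on $\operatorname{Re}z<2$, of polynomial growth.

The operator $A-1$ in (1) generates a Markov chain $(\mathsf d_a)$ with moments of order $\sigma$ bounded in time. For $1<\operatorname{Re}z<2$, Dynkin's formula gives
$$\psi_z^+(d)=\mathbb E_d\int_0^\infty e^{-(z-1)a}\beta(\mathsf d_a)\,da.$$
Since $|\dot A\psi(d)|\le C(1+d)\sup|\psi|$, this extends $\xi$ to $\operatorname{Re}z>1$, with $|\xi(z)|\le C/(\operatorname{Re}z-1)$. There is no pole at one, because $\dot A1=0$. Liouville's theorem now gives $\xi(z)=c/(z-2\pi p)$ for a constant $c$.

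The remaining hypotheses say that $\mu(w_j)+w_j(\bullet)\xi(-\lambda_j)=0$. The $w_j$ span the finitely supported functions on complete graphs. So every such function $w$ satisfies
$$\nu(\dot Qw)=-\nu(\dot\beta)\,w(\bullet)+c\,\big[(2\pi p-Q)^{-1}w\big](\bullet).$$
Take $w=\mathbb I_{K_j}$ with $j\ge2$, and divide by $\nu(K_j)$. By (2) and (9),
$$B_j:=(1+\lambda_j)\frac{\dot\rho_j}{\rho_j}-\dot\lambda_j=\frac c{\bar\beta}\prod_{i\le j}\frac{1+\lambda_i}{2\pi p+\lambda_i}.$$
Hence $(2\pi p+\lambda_j)B_j=(1+\lambda_j)B_{j-1}$.

For $j\ge3$, $B_j=P_0(j)+P_1(j)(1-p)^j$ with polynomials $P_0,P_1$. Comparing coefficients of $(1-p)^{2j}$ gives $(1-p)P_1(j)=P_1(j-1)$, so $P_1=0$. The coefficients of $(1-p)^j$ then show that $P_0$ is constant. Since $2\pi p\ne1$, this constant is zero. Explicitly,
$$P_0(j)=\{1+j(\alpha+\gamma)\}\Big\{\frac{\dot\pi}{\pi}+\frac{\dot q}{q}+(j-2)\frac{\dot p}p\Big\}-j(\dot\alpha+\dot\gamma).$$
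Thus the derivatives of $p$, $\pi q$ and $\alpha+\gamma$ vanish. Now $P_1=0$ gives $\dot\gamma=0$, and so $h=0$. If $h^\top Ih=0$, then $h^\top U\perp\mathcal V$, and (10) gives the hypothesis of the lemma. ∎

### D.2 The Preliminary Estimators

The equations (9), for all $j$, identify any $\theta\in(0,1)^4$ within $[0,1]^4$. To see this, consider $\rho_j/(1+\lambda_j)$. Its $j$th root tends to $p$. Its values then determine
$$\{1+j(\alpha+\gamma)-j\gamma(1-p)^{j-1}\}/(\pi q)\qquad(j\ge3),$$
and hence $\pi q$, $\alpha+\gamma$ and $\gamma$.

The equations are polynomial in the candidate parameter. By Hilbert's basis theorem, finitely many have the same solution set. The criterion in step 1, divided by $n^2$, converges uniformly. So $\tilde\theta$ is consistent for all large $k$. This does not require (A1).

Next, $y^{\theta'}$ is continuously differentiable near $\theta$, with derivatives bounded by $CW_\sigma$. Indeed, for $z<0$, iteration of (7) gives
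$$R_1(s)=\gamma\sum_{i\ge0}\frac{p^{s+i}}{z-\Psi(s+i)}\prod_{j<i}\frac{\Lambda(s+j)}{\Psi(s+j)-z}.$$
Each factor in the product has modulus at most $1+C/(1+j)$ on $\operatorname{Re}s\ge\sigma_2$. This series and the formula for $R_0$ can therefore be differentiated termwise in $(\theta',z)$, with polynomial bounds in $s$. The Nörlund–Rice bound gives the assertion.

Differentiate $Ay=zy$ and apply $\nu$, using $\nu A=\nu$ and $\nu y=0$. This gives
$$\nu\dot y=-\mu(y)/(1-z).$$
By Lemma D.1, some fixed finite set of coordinates has a limiting derivative of rank four. The derivatives of $y^{\theta'}(G_n)/n$ converge uniformly near $\theta$, by the domination just proved. Hence, with probability tending to one,
$$|y^{\theta'}(G_n)-y^\theta(G_n)|\ge cn|\theta'-\theta|$$
on a fixed neighbourhood of $\theta$, for all large $k$.

By Lemma C.1, $y^\theta(G_n)=O_P(\sqrt n)$, and the same holds at the nearest grid point. Therefore $\sqrt n(\theta_0-\theta)=O_P(1)$ for every sufficiently large fixed $k$.

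### D.3 The Regression Step

Fix such a $k$. Up to arbitrarily small probability, $\theta_0$ takes boundedly many lattice values. It is therefore enough to treat deterministic $\theta_0=\theta+h_n/\sqrt n$, with $h_n\to h$.

The logistic risk
$$\mathbb E_{\theta_0}\log(1+e^{\ell})+\mathbb E_{\theta_i}\log(1+e^{-\ell})$$
is minimized by $\ell_i^*=\log(L_{\theta_i}/L_{\theta_0})$. Part (i) gives
$$\ell_i^*=S_{n,i}-(Ih)_i-I_{ii}/2+o_P(1).$$
Replace $S_{n,i}$ here by $f_{0,i}^j(G_n)/\sqrt n$ from (8), and drop the remainder. For large $l$ and $n$, the resulting function belongs to the regression class. Constants are available because the degree counts sum to $n$.

Under both parameters this function has a Gaussian limit, by Le Cam's third lemma. Its loss is uniformly integrable, by Lemma C.1. Apply Fatou's lemma to the loss of $\ell_i^*$. The excess risk of the replacement then tends to zero as $n\to\infty$ and then $j\to\infty$.

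The class has dimension $O_l(n)$, and its losses are $O(n^4)$. Hoeffding's inequality on a net shows that $n^{10}$ samples estimate the risk uniformly to within $o_P(1)$. So the fitted function has excess risk $o_*(1)$.

The excess risk is the expected Kullback–Leibler divergence between the true and fitted label probabilities. Since $\ell_i^*$ is tight, $\ell_i-\ell_i^*=o_*(1)$. By contiguity this holds under $\theta$ and under each $\theta_j$. Le Cam's third lemma now gives
$$m_{i0}=-I_{ii}/2+o_*(1),\qquad m_{ij}-m_{i0}=I_{ij}+o_*(1).$$
Therefore $\hat I=I+o_*(1)$ and $\sqrt n(\hat\theta-\theta)=h+I^{-1}(S_n-Ih)+o_*(1)$. This is part (ii).

### D.4 The Posterior

Draw $\theta$ from the prior, and let $\theta^*$ be a conditionally independent draw from $\Pi(\cdot\mid G_n)$. The pairs $(\theta,G_n)$ and $(\theta^*,G_n)$ have the same law. Consistency of step 1 on the whole open cube gives $\theta^*-\theta\to0$ in probability. The region (A1) is open, so the probability that $\theta$ lies in it and $\theta^*$ does not tends to zero.

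Apply Section D.2 to both pairs, and use dominated convergence over the prior. It follows that $\sqrt n(\theta^*-\theta)$ is tight on (A1). Thus the expected posterior mass outside the ball of radius $M/\sqrt n$ around $\theta$ is small for large $M$.

Inside the ball, part (i), uniform integrability and Fubini's theorem give
$$\int_{|h|\le M}\Big|\frac{L_{\theta+h/\sqrt n}}{L_\theta}-e^{h^\top S_n-h^\top Ih/2}\Big|\,dh\to0$$
in probability. The prior density is asymptotically constant there. So the restricted posterior approaches the corresponding restriction of $\mathcal N(\theta+I^{-1}S_n/\sqrt n,I^{-1}/n)$ in total variation. Apply part (ii), integrate over the prior, and let $M\to\infty$. This proves (iii). ∎

## Appendix E: Proof of Theorem 3.2

### E.1 Edges and Degrees

Let $E(t)$ be the number of edges of $G(t)$. The process
$$e^{-2\pi pt}\{E(t)+\alpha|G(t)|/(2\pi p-1)\}$$
is a martingale. It is bounded in $L^2$ by (4), since $1<\Psi(2)<4\pi p$. Its limit is positive with positive probability. The descendants of the vertices present at any time contain independent copies of the process, so the limit is positive almost surely.

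Now $D_n^+=E_n-O(n)$, and the copying attempts are independent Bernoulli trials. Hence $D_n\sim E_n/p$, and $D_n/n^{2\pi p}$ has a positive limit.

We have $\Psi'(1)=\pi p(1+\log p)>0.15>5\eta/2$. For $s<1$ close to one, (4) shows that the expected number of edges with an endpoint of degree at most $n^{5\eta/2}$ is at most
$$n^{(5\eta/2)(1-s)+\Psi(s)+o(1)}=o(n^{2\pi p}).\tag{11}$$

### E.2 What the Test Set Reveals

Consider a window of length $t\le(\eta/10)\log n$, starting when there are $\lceil ne^{-t}\rceil$ vertices. Call these vertices *roots*. The *family* of a root consists of itself and its descendants born in the window. Its *cluster* consists of the members reached through rule-1 births only. Let $j(v)$ be the depth of $v$ below its root, and $a(v)$ its age at time $T_n$.

With high probability, all families have at most $e^t\log^2n$ vertices. Edges between different families join only the clusters of adjacent roots. In particular, heavy vertices belong to clusters.

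Condition on the initial graph and on the genealogies of the families of $v$ and $w$. The other families contribute independently to $x(v)$ and $x(v,w)$. Along a lineage, neighbours in another family multiply at rate $\pi p$ and are thinned by $p$ at each step. After two lineages separate, their common neighbours multiply at rate $\pi p^2$.

Put $\kappa=\pi p(1-p)$, and let $d_o$ be the initial degree of the root of $v$. For $v$ in a cluster, the mean contribution to $x(v)$ is
$$\bar x(v)=n^{-\eta}d_o\,p^{j(v)}e^{\pi pt}.$$
If $v,w$ are in the same cluster, let their lineages separate at age $a$, and let $j_v,j_w$ be their distances from their last common ancestor. Then
$$\bar x(v,w)=\bar x(v)p^{j_w}e^{-\kappa a}=\bar x(w)p^{j_v}e^{-\kappa a}.\tag{12}$$
If they are in different families, then $\bar x(v,w)\le\bar x(v)e^{-\kappa t}$.

By Bernstein's inequality and the bound on family sizes, with high probability all these counts satisfy
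$$x=(1+o(1))\bar x+O(n^{\eta/5}).\tag{13}$$
The random endpoint $T_n$ causes no difficulty. Take a union bound over times on a grid of mesh $n^{-3}$. With high probability no birth separates $T_n$ from the next grid time, and the actual window length is $t+o(1)$.

Fix a large $k$. Use a *short* window of constant length $t$, with $e^{-2\kappa t}<1/(2k)$, and a *long* window of length $2\log n/(k\kappa)$. Unless stated otherwise, families and clusters refer to the short window. All depths in it are $o(\log n)$ with high probability, since the expected number of vertices of depth $j$ is at most $nt^j/j!$.

Equations (12) and (13) have three consequences, simultaneously for all heavy $v$.

(a) Every vertex in the cluster of $v$ is close to $v$.

(b) Every vertex close to $v$ is in its long-window family.

(c) If $\mathrm{sim}(v)\ge1/k$, then $v$ is not a root, $v^*$ is its parent, and
$$\mathrm{sim}(v)=pe^{-2\kappa a(v)}+o(1).$$
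This formula also holds for every heavy non-root $v$ with $pe^{-2\kappa a(v)}\ge3/(4k)$.

To verify (c), note that descendants of $v$ have smaller $x$ and are excluded. By (12), the parent has similarity $pe^{-2\kappa a(v)}+o(1)$. Any other admissible member of the cluster has similarity at most $p^2e^{-2\kappa a(v)}+o(1)$. Other families give at most $1/(2k)+o(1)$.

### E.3 Comparison with the Complete Score

Call an edge between roots *free* if neither of its two clusters meets $Z$. Let $\mathcal G$ record the history before the short window, the whole genealogy with its times and rules, the set $Z$, and all coins except those between the two clusters of a free edge.

Every edge incident to $Z$ is $\mathcal G$-measurable. So are $\mathcal P$ and the event on which (a)–(c) hold. By (a), each pair in $\mathcal P$ lies in two distinct clusters that avoid $Z$. Its terms vanish unless their roots form a free edge.

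Given $\mathcal G$, the adjacency blocks of the free edges are independent. In such a block, an edge $vw$ is traced back to the root edge by repeatedly replacing its younger endpoint by that endpoint's parent. This takes $j(v)+j(w)$ steps, whatever the order of the births. Therefore
$$\mathbb E[X_{vw}\mid\mathcal G]=p^{j(v)+j(w)},\qquad\mathbb E[X_{vw}-pX_{\mathrm{par}(v)w}\mid\mathcal G]=0.\tag{14}$$

Define $a_k<t$ by $pe^{-2\kappa a_k}=1/k$. Let $\mathcal P^\circ$ consist of the pairs $(v,w)$ in different clusters for which $a(v)<a_k$ and $v$ is younger than $w$. Put
$$M=\sum_{\mathcal P}(X_{vw}-pX_{v^*w}),\qquad M^\circ=\sum_{\mathcal P^\circ}(X_{vw}-pX_{\mathrm{par}(v)w}).$$
Then $M^\circ$ is the part of $D_n^+-pD_n$ that comes from attempts between different families in the last $a_k$ units of time.

Call a root edge *bad* if it is not free, or if $\mathcal P$ and $\mathcal P^\circ$ differ on its block. By (a)–(c), a bad edge has one of the following properties.

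1. One of its clusters contains a vertex that is not heavy. By (13), its root then has degree at most $n^{5\eta/2}$, up to a constant factor. So (11) applies.
2. The long-window family of an endpoint meets $Z$. For each edge this has probability at most $n^{-9\eta/10+o(1)}$.
3. Both endpoints are in the same long-window family. There are at most $n^{1+2/(k\kappa)+o(1)}$ such edges, which is $o(n^{2\pi p})$ for large $k$.
4. An age in one cluster is within $o(1)$ of $a_k$ or of an age in the other cluster. This has probability $o(1)$, since the two families are independent Yule trees run for a bounded time.

So there are $o_P(E_n)$ bad edges. Short-window family sizes have bounded moments. By Cauchy–Schwarz, the sum over bad edges of the squared product of their two family sizes is also $o_P(E_n)$.

By (14), the contribution of the free edges to $M-M^\circ$ is centred given $\mathcal G$, with variance $o_P(E_n)$. The other edges contribute only to $M^\circ$. Their contribution is centred given the initial graph, the genealogy and $Z$, and has the same variance bound. Hence
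$$M-M^\circ=o_P(\sqrt{D_n}).$$

The attempts omitted from $M^\circ$ number $e^{-2\pi pa_k}D_n(1+o_P(1))+O_P(n)$. Conditional on the genealogy, their centred outcomes form a martingale. Since $a_k\to\infty$ as $k\to\infty$,
$$M=D_n^+-pD_n+o_*(1)\sqrt{D_n}.$$
The bound on bad blocks also gives $\sum_{\mathcal P}X_{v^*w}=D_n(1+o_*(1))$. Dividing proves the first assertion.

### E.4 The Posterior

Given the complete history, the posterior density of $p$ is proportional to its prior density times $p^{D_n^+}(1-p)^{D_n-D_n^+}$. Under (A2), Stirling's formula shows that this law approaches $\mathcal N(D_n^+/D_n,p(1-p)/D_n)$ in total variation. By the first assertion and $D_n\sim E_n/p$, its distance from the output of Algorithm 2 is $o_*(1)$.

The observed posterior is the conditional mean of the complete posterior. Write $B$ for the event (A2). By convexity of total variation, the expectation in the theorem is at most
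$$\mathbb E_\Pi\big[\mathbb I_B\,\|\text{complete posterior}-\text{output}\|_{TV}\big]+\mathbb E_\Pi\big[\Pi(B\mid G_n)\,\Pi(B^c\mid G_n)\big].$$
The first term vanishes in the stated limit. Outside $B$ we have $\mathbb EE_n\le n^{1+o(1)}$, whereas on $B$ the edge count has order $n^{2\pi p}$. So $B$ is asymptotically determined by $G_n$, and the second term vanishes as well. ∎
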